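\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{How Cautious Must Agents Be in Iterated Round Robin?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Iterated Round Robin (IRR), $n$ agents with additive utilities pick $m$ items in turns, observe the outcome, and may revise their reported rankings. Lucet et al.\ showed that memoryless agents stay truthful if they are \emph{cautious}, that is, if they reject every manipulation that is harmful in some world compatible with their observation. They asked whether a less conservative behaviour can converge. We determine exactly how much risk their theorem tolerates.

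The risk of a manipulation is the probability that it lowers the agent's utility, given that it changes it. For $m>n\ge2$ and uniform beliefs, the threshold is $\prod_{1\le j<m/n}2/(m-jn+2)$, which equals $1/(m/2)!$ for two agents and even $m$. If agents tolerate a smaller risk, IRR is strategyproof. If they tolerate this risk, there is an instance with identical utilities in which no profile is stable, so that every execution cycles. Full-support priors that do not depend on the agents' preferences cannot raise the threshold above $1/\lfloor m/n\rfloor!$, and we give the exact supremum. Consequently, among the behaviours that depend only, and monotonically, on the distribution of the change in utility and that accept all riskless gains, the cautious one alone always converges.
\end{abstract}

\section{Introduction}

A picking sequence divides indivisible items by letting agents choose one at a time in a prescribed order \cite{BL11}. In Round Robin (RR) this order is cyclic, and sincere agents with additive utilities obtain an allocation that is envy-free up to one item (EF1) \cite{CKM19}. However, an agent who knows that nobody wants her favourite item can take a contested item first and collect the favourite later. When agents know each other's reports, pure Nash equilibria exist but better responses may cycle \cite{AGW17}. Every equilibrium is $1/2$-EF1, though not necessarily EF1 \cite{AAB26}.

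Lucet, Surugue, Benabbou, Beynier, Maudet and Novaro \cite{LSB26} study Iterated Round Robin (IRR), in which agents revise their reports one at a time. In their partial-information setting, an agent sees the allocation and considers all the \emph{worlds}, meaning reports of the others, that could have produced it. They give two-agent cycles for optimistic agents and for expected-utility maximizers. They also prove that IRR is strategyproof with \emph{cautious} agents, who manipulate only if they gain in some world and lose in none. The proof exhibits one harmful world for each manipulation, and does not say whether harmful worlds are common or rare. The paper ends by asking for a less conservative behaviour that converges.

Cautious manipulations correspond to the dominating manipulations of voting theory \cite{CWX11,MLR14}, and their absence after the outcome is revealed is known as regret-free truth-telling \cite{Fer20}. For RR, Hartman, Segal-Halevi and Tao \cite{HST25} show that knowing the report of one other agent can allow a safe manipulation when valuations have ties. Gkatzelis, Psomas, Tan and Verma \cite{GPTV23} show that, before anything is observed, a variant of RR is Bayesian incentive compatible for neutral priors. To our knowledge, the probability of loss that deters a manipulation of RR has not been quantified.

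In this paper we compute this probability. We let agents accept any manipulation whose risk is at most $\eps$, so that $\eps=0$ is the cautious behaviour. For $m>n\ge 2$, put
\begin{equation}\label{eq:pq}
p(n,m)=\prod_{1\le j<m/n}\frac{2}{m-jn+2},
\qquad
q(n,m)=\prod_{1\le j<m/n}\frac{n}{m-jn+n}.
\end{equation}
Comparing factors gives $p\le q\le 1/\lfloor m/n\rfloor!$ and $q<1$. We have $p=q$ if $n=2$, and $q=1/(m/n)!$ if $n$ divides $m$.

Under uniform beliefs (Section~\ref{sec:uniform}), there is an abrupt transition at $p$. For $\eps<p$, nobody leaves the truthful profile in any instance. For $\eps\ge p$, some instance has no stable profile at all. With two agents and twenty items, a tolerance of one in $3\,628\,800$ is thus enough to make every execution cycle. The instance has identical utilities, so under full information its truthful profile is an equilibrium \cite{BL11}. The threshold is the same whether an agent sees her own bundle, the allocation, or the whole order of picks.

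Changing the beliefs helps little (Section~\ref{sec:arbitrary}). Over all full-support priors fixed independently of the preferences, the supremum of the threshold is exactly $q$. This answers the question of \cite{LSB26} negatively for behaviours that depend only, and monotonically, on the distribution of the change in utility. Finally, nearly riskless manipulations are not confined to identical preferences (Section~\ref{sec:random}). For fixed $n$, uniform beliefs and a suitable utility function, almost every ordinal profile admits a manipulation of exponentially small risk.

\section{Model}

We use the partial-information model of \cite{LSB26}, and allow more general observations and beliefs.

\medskip
\noindent\textbf{Static setting.} There are agents $1,\dots,n$ and $m$ items, with $m>n\ge2$. An \emph{instance} gives each agent $i$ a nonnegative additive utility function $v_i$, with distinct values on distinct items. A \emph{bid} is a strict ranking of the items, and it is \emph{truthful} if it lists them by decreasing utility.

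Given a profile of bids $\bb=(b_1,\dots,b_n)$, RR gives turns $1,\dots,m$ to the agents $1,\dots,n,1,\dots$, and each takes the first available item of her bid. The resulting \emph{pick order} is $\rho(\bb)=(\rho_1,\dots,\rho_m)$. There are $k=\lceil m/n\rceil$ \emph{rounds}, and round $j$ consists of the turns $s$ with $\lceil s/n\rceil=j$. We write $N_j=m-jn$ for the number of items left after round $j<k$.

From the viewpoint of agent $i$, the other agents are her \emph{opponents}, and a \emph{world} $c$ is a list of bids for them.

\begin{definition}[cell]
Given agent $i$ and an order $\rho$ of the items, the \emph{cell} $K_\rho$ is the set of worlds in which, for each turn $s$ of an opponent, this opponent ranks $\rho_s$ above $\rho_{s+1},\dots,\rho_m$.
\end{definition}

Thus $\rho(b_i,c)=\rho$ if and only if $c\in K_\rho$ and $b_i$ satisfies the same condition at the turns of $i$. The cell $K_\rho$ contains the \emph{bluff world} of $\rho$, in which every opponent bids $\rho$. This world was introduced in \cite{LSB26}, following \cite{AGW17}.

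\medskip
\noindent\textbf{Iterated setting.} After each run, agent $i$ receives a \emph{feedback} $f_i(\rho)$. Here $f_i$ is any function of the pick order that determines her own bundle. In \cite{LSB26}, it is the allocation. Agents are memoryless, so the \emph{information set} of $i$ at $\bb$ is
\[
\cI_i(\bb)=\{c \mid f_i(\rho(b_i,c))=f_i(\rho(\bb))\}.
\]
It is a disjoint union of cells. Agent $i$ weighs worlds by a \emph{prior} $\mu_i$, which is a probability distribution with full support. Priors and feedback functions are fixed before the instance is chosen. In particular, an agent's prior does not depend on her own preferences.

\begin{definition}[risk]
Fix $\bb$, an agent $i$ and a bid $r$. Let $W$ (respectively $L$) be the set of worlds of $\cI_i(\bb)$ in which $r$ gives her strictly more (respectively strictly less) utility than $b_i$. If $W\neq\emptyset$, then $r$ is a \emph{manipulation}, and its \emph{risk} is $\mu_i(L)/\mu_i(W\cup L)$. A manipulation of risk $0$ is \emph{cautious}. An \emph{$\eps$-cautious} agent accepts exactly the manipulations of risk at most $\eps$.
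\end{definition}

The $0$-cautious agents are the cautious agents of \cite{LSB26}, whatever their priors. A profile is \emph{stable} if no agent accepts any change of her bid. IRR starts from the truthful profile and, until it reaches a stable one, lets some agent switch to some bid that she accepts. It is \emph{strategyproof} if the truthful profile is stable in every instance. If an instance has no stable profile, then every execution runs forever and revisits a profile, however the moves and the starting point are chosen.

\begin{example}
Two agents value items $a,b,c,d$ at $11,10,2,1$. Under truthful bids, agent $1$ gets $\{a,c\}$, worth $13$. She learns that agent $2$ ranks $b$ above $c$ and $d$, which leaves eight worlds. Suppose she bids $bacd$. In four worlds agent $2$ also ranks $a$ above $c$ and $d$, and agent $1$ gets $12$. In the other four she gets $21$. Under the uniform prior, the risk is $1/2=p(2,4)$.
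\end{example}

\section{Uniform Beliefs}\label{sec:uniform}

We first give all worlds the same weight, as the expected-utility maximizers of \cite{LSB26} do.

\begin{theorem}\label{thm:uniform}
Let the priors be uniform and the feedback functions arbitrary.
\begin{enumerate}
\item[(i)] If $\eps<p(n,m)$, then IRR is strategyproof with $\eps$-cautious agents.
\item[(ii)] If $\eps\ge p(n,m)$, then some instance with identical utilities has no stable profile with $\eps$-cautious agents. This remains true if agents $2,\dots,n$ are cautious.
\end{enumerate}
\end{theorem}

We start with the lower bound on the risk. In the next three lemmas the manipulator is agent $1$, and any $m\ge1$ is allowed. Fix a pick order $\rho$ that can arise when she bids truthfully, and rename the items so that $\rho_s=s$. The \emph{owner} of item $s$ is the agent who moves at turn $s$, and its \emph{level} is $\lceil s/n\rceil$. The truthful bundle of agent $1$ is $A=\{1,n+1,\dots,(k-1)n+1\}$, and
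\begin{equation}\label{eq:truth}
v_1(s)>v_1(t)\qquad\text{whenever } s\in A \text{ and } t>s.
\end{equation}

Now let her bid $r$ against a random world of $K_\rho$, and let $B$ be the bundle she gets. We reveal the world gradually. At each of her turns, an opponent \emph{reads} her bid from where she last stopped, one item at a time, until she finds an available item. The \emph{history} consists of the prefixes read so far. It determines the execution up to that point, as well as agent $1$'s pick if she is the next to move.

An \emph{overrun} occurs when an opponent reads, in some round $j$, an item of level greater than $j$. This is impossible in round $k$. Let $d_j$ be the number of items of level $j$ outside $A$ that agent $1$ takes in her first $j$ turns. The first lemma reduces the problem to a single round.

\begin{lemma}\label{lem:product}
Let $0<\theta_1\le\dots\le\theta_{k-1}\le1$. Suppose that, for each $j<k$ and given any history of the first $j-1$ rounds without overrun, round $j$ has no overrun with probability at least $\theta_j^{d_j}$. Then
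\[
\Pr[v_1(B)<v_1(A)]\ \ge\ \theta_1\cdots\theta_{k-1}\,\Pr[B\ne A].
\]
\end{lemma}

\begin{proof}
Let $E$ be the event that there is no overrun. On $E$, for each $j<k$, the opponents take $j(n-1)$ items of $\{1,\dots,jn\}$ in the first $j$ rounds. So $B$ has at most $j$ items in this set, and its $(j+1)$-th smallest item is at least $jn+1$. By \eqref{eq:truth}, on $E$ either $B=A$ or $v_1(B)<v_1(A)$.

Put $\Theta=\theta_1\cdots\theta_{k-1}$. For $0\le j<k$, let $X_j=\prod_{l\le j}\theta_l^{-d_l}$ if the first $j$ rounds have no overrun, and $X_j=0$ otherwise. By hypothesis, $(X_j)$ is a submartingale with respect to the history. Each item counted by $d_l$ was taken by agent $1$ in some round $l'\le l$, where $\theta_{l'}\le\theta_l$, and distinct items were taken in distinct rounds. Hence $X_{k-1}\le\mathbf 1_E/\Theta$.

We have $B\ne A$ exactly when there is a first round $J$ in which agent $1$ takes an item outside $A$. The event $J=j$ is determined by the history of the first $j-1$ rounds. On this event $d_1=\dots=d_{j-1}=0$, so almost surely these rounds have no overrun and $X_{j-1}=1$. Therefore
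\[
\Pr[E\cap\{J=j\}]\ \ge\ \Theta\,\E[X_{k-1}\mathbf 1_{J=j}]\ \ge\ \Theta\,\E[X_{j-1}\mathbf 1_{J=j}]=\Theta\Pr[J=j].
\]
Summing over $j$ gives the result.
\end{proof}

Given a set $O$ of items, call a ranking \emph{$O$-admissible} if it ranks each item of $O$ above all larger items. In a uniform world of $K_\rho$, the bids are independent. Each is uniform among the $O$-admissible rankings, where $O$ is the set of items that the bidder owns.

\begin{lemma}\label{lem:read}
Draw a uniform $O$-admissible ranking and condition on a prefix. Let $U$ be the set of unread items, and let $a=\min(O\cap U)$, with $a=m+1$ if $O\cap U=\emptyset$. Then $\{a,\dots,m\}\subseteq U$, and the order of $U$ is obtained from a random order of $\{a,\dots,m\}$ by inserting the other items of $U$ one by one, in any fixed sequence, at uniform positions. In particular, each unread item smaller than $a$ comes next with probability $1/|U|$, and $a$ comes next with the remaining probability $(m-a+1)/|U|$.
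\end{lemma}

\begin{proof}
If $a\le m$, it precedes all larger items, so these are unread. The conditions imposed by the items of $O$ already read hold for every order of $U$. The remaining conditions concern only the relative order of $\{a,\dots,m\}$, and force it to start with $a$. In a uniform order of $U$, this relative order is independent of the positions of the other items.
\end{proof}

An opponent whose item has been taken may take the item of a later opponent, who is then displaced in her turn. Such chains are familiar from the lost boarding pass problem \cite{HL19}. The next lemma bounds the probability that all of them end within the current level.

\begin{lemma}\label{lem:round}
For a uniform world of $K_\rho$, the hypothesis of Lemma~\ref{lem:product} holds with $\theta_j=2/(N_j+2)$. Moreover, suppose that round $j<k$ starts without previous overrun and with exactly the levels below $j$ gone, and that agent $1$ takes an item of level $j$ outside $A$. Then the round has no overrun with probability exactly $\theta_j$.
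\end{lemma}

\begin{proof}
Write $N=N_j$ and $\theta=\theta_j$. For a turn $x$ of an opponent in round $j$, let $D_x$ be the number of items of $\{x,\dots,jn\}$ taken before turn $x$, and put $D_{jn+1}=0$. Without previous overrun, $D_{(j-1)n+2}=d_j$. We show by downward induction on $x$ that, given any history without overrun before turn $x$, the rest of the round has no overrun with probability at least $\theta^{D_x}$. This is trivial for $x=jn+1$.

The opponent at turn $x$ owns item $x$. So far she has read only items of levels below $j$, and no available item. If $x$ is available, she takes an item at most $x$ without overrun, and $D_{x+1}=D_x$. The induction hypothesis then applies.

Suppose that $x$ is gone. There are three outcomes:
\begin{itemize}
\item with probability $\alpha$, she takes an item smaller than $x$ without overrun, and $D_{x+1}=D_x-1$;
\item with probability $\beta$, she takes an item of $\{x+1,\dots,jn\}$ without overrun, and $D_{x+1}=D_x$;
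\item with probability $\gamma$, she overruns.
\end{itemize}
It suffices to show that $\alpha+\beta\theta\ge\theta$. Since $\alpha+\beta+\gamma=1$, this is equivalent to
\begin{equation}\label{eq:key}
\alpha\ge 2\gamma/N .
\end{equation}

Let $h$ be the number of available items smaller than $x$. Exactly $x-1$ items are gone, so $h$ equals the number of items at least $x$ that are gone. Thus $h\ge D_x\ge1$.

An overrun can occur only after she has read $x$, and from then on she owns no unread item of level at most $j$. By Lemma~\ref{lem:read}, each further step is then an overrun with probability $N/|U|$, and finds any given available item of level at most $j$ with probability $1/|U|$. Summing over the steps gives
\[
\alpha=\alpha_0+h\gamma/N,
\]
where $\alpha_0$ is the probability that she takes an item before reading $x$. This proves \eqref{eq:key} if $h\ge2$.

If $h=1$, let $u$ be the available item smaller than $x$. As $D_x=1$, all of $x+1,\dots,jn$ are available. The same step probabilities give
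\[
\gamma=(1-\alpha_0)\,\frac{N}{1+(jn-x)+N}=(1-\alpha_0)\,\frac{N}{m-x+1}.
\]
While $u$ and $x$ are both unread, Lemma~\ref{lem:read} shows that at each step
\begin{equation}\label{eq:step}
\Pr[u\text{ is next}]\ \ge\ \Pr[x\text{ is next}]/(m-x+1).
\end{equation}
Indeed, equality holds if $x$ is the smallest unread item that she owns, and otherwise the right side is zero. Summing over the steps gives $\alpha_0\ge(1-\alpha_0)/(m-x+1)=\gamma/N$, and \eqref{eq:key} follows.

In the situation of the last assertion, we have $h=D_x\le1$ until an overrun occurs, and $u$ has level $j$. If the opponent owns an unread item smaller than $x$, that item is at most $x-n<u$, so both sides of \eqref{eq:step} vanish. Hence \eqref{eq:step} is always an equality, and so are \eqref{eq:key} and every step of the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(i)]
Let agent $i$ consider a manipulation $r$ at the truthful profile, and let $\Delta$ be the set of worlds of her information set in which $r$ changes her bundle. Fix a cell $K_\rho$ of this information set, and rename the items as above.

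The first $i-1$ turns remove items $1,\dots,i-1$, whatever she bids. Deleting them leaves an RR instance with $m-i+1$ items in which she moves first. Every admissible ranking of $\{s+1,\dots,m\}$ has the same number of admissible extensions to $\{s,\dots,m\}$, namely $1$ if $s\in O$ and $m-s+1$ otherwise. So the restricted world is uniform in the corresponding cell. The products \eqref{eq:pq} are nonincreasing in $m$, an empty product being $1$. Lemmas~\ref{lem:product} and~\ref{lem:round} therefore give
\[
\mu_i(L\cap K_\rho)\ge p(n,m)\,\mu_i(\Delta\cap K_\rho).
\]
Sum over the cells. As $W\cup L\subseteq\Delta$, the risk of $r$ is at least $p(n,m)$.
\end{proof}

We turn to the matching example. Its items come in levels of nearly equal value.

\begin{definition}[level instance]
Let $g=(g_1,\dots,g_m)$ be an order of the items, and let $0<\eta\le1/2$. In the \emph{level instance} of $g$, every agent has the utility function
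\[
v(g_s)=k-\lceil s/n\rceil+\eta\,2^{-s}.
\]
Item $g_s$ has \emph{level} $\lceil s/n\rceil$, and $g_{(j-1)n+1}$ is the \emph{leader} of level $j$. We denote by $A^*$ the allocation with pick order $g$.
\end{definition}

The truthful bid is $g$. The terms $\eta2^{-s}$ add up to less than $\eta$, and they give distinct values to distinct bundles.

Two pick orders \emph{agree} in a round if they distribute the same set of items in it and give the same item to agent $1$. Write $\rho\sim g$ if $\rho$ and $g$ agree in every round and $f_1(\rho)=f_1(g)$. This is an equivalence relation. Using the cells of agent $1$, put
\[
I(g)=\bigcup_{\rho\sim g}K_\rho .
\]
The union is disjoint, because a world and the picks of agent $1$ determine the pick order. The next lemma shows that all profiles that could be stable look the same to agent $1$.

\begin{lemma}\label{lem:rigid}
In the level instance of $g$, suppose that no agent has a cautious manipulation at $\bb$. Then $\rho(\bb)=g$ and $\cI_1(\bb)=I(g)$.
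\end{lemma}

\begin{proof}
A truthful agent who moves at turn $s$ gets an item at least as good as $g_s$. So the truthful bid secures $v(A^*(i))$ for agent $i$ in every world, and if she had less at $\bb$, it would be a cautious manipulation. The sum of the utilities is constant. Hence each agent $i$ has exactly $v(A^*(i))$, and the allocation is $A^*$.

Take $c\in\cI_1(\bb)$ and let $\rho=\rho(b_1,c)$. Under $\rho$, agent $1$ gets $A^*(1)$, the set of leaders. Suppose that $\rho$ disagrees with $g$, for the first time in round $j$. Then $j<k$, since the last level contains only one leader. The bluff world of $\rho$ lies in $\cI_1(\bb)$. Let agent $1$ bid truthfully against it. The first $j-1$ rounds follow $\rho$, and she then takes the leader of level $j$. There are two cases.
\begin{itemize}
\item If this is also her pick in $\rho$, round $j$ follows $\rho$, and so it distributes a set other than level $j$.
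\item Otherwise her pick in $\rho$ is the leader of a later level, and agent $2$ now takes it.
\end{itemize}
In both cases an item of level $j$ survives round $j$, and at turn $jn+1$ she gets an item better than $g_{jn+1}$. The truthful bid is then a cautious manipulation, a contradiction.

Thus $\rho$ agrees with $g$ in every round. This applies to $\rho(\bb)$, which has allocation $A^*$ and therefore equals $g$. It follows that $\cI_1(\bb)\subseteq I(g)$. Conversely, since $\rho(\bb)=g$, the bid $b_1$ selects the leader of level $j$ whenever exactly the lower-numbered levels are gone. So $\rho(b_1,c)=\rho$ for all $\rho\sim g$ and $c\in K_\rho$, and $I(g)\subseteq\cI_1(\bb)$.
\end{proof}

Let $z=(z_1,\dots,z_{k-1})$, where $z_j$ is an item of level $j$ other than its leader. The bid $r_z$ is obtained from $g$ by moving each $z_j$ to the front of its level. Call a world \emph{tight} for $(g,z)$ if, when agent $1$ bids $r_z$, every round $j<k$ distributes exactly level $j$.

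\begin{lemma}\label{lem:bid}
Compared with $A^*(1)$, the bid $r_z$ loses a positive amount less than $\eta$ in a tight world. It gains more than $1-\eta$ in every other world.
\end{lemma}

\begin{proof}
In a tight world, agent $1$ gets $z_1,\dots,z_{k-1}$ and the last leader. In any world, her $j$-th pick has level at most $j$ for every $j$, since only $(j-1)n$ items are gone at that time. If the world is not tight, let $j<k$ be the first round that does not distribute its level. Then an item of level $j$ survives, and her $(j+1)$-th pick has level at most $j$. The integer part of her utility thus increases by at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(ii)]
Take any level instance and any $z$. By Lemma~\ref{lem:rigid}, at a stable profile agent $1$ holds $A^*(1)$ and has information set $I(g)$. Consider the bid $r_z$ in a cell $K_\rho$ with $\rho\sim g$. The levels defined by $\rho$ are those of $g$.

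Suppose that the first $j-1$ rounds have distributed their levels. Then agent $1$ takes $z_j$, and all items of later levels are available. So round $j$ distributes level $j$ if and only if it has no overrun. By the last assertion of Lemma~\ref{lem:round}, a uniform world of $K_\rho$ is tight with probability exactly $\prod_{j<k}2/(N_j+2)=p$. By Lemma~\ref{lem:bid}, and since $p<1$, the bid $r_z$ is a manipulation of risk $p$. Agent $1$ accepts it, so the profile is not stable.
\end{proof}

\section{Arbitrary Beliefs}\label{sec:arbitrary}

In the example above, agent $1$ finds it very unlikely that the others share her preferences. One might hope to restore stability with a prior under which preferences are correlated. We show that this can only move the threshold from $p$ to $q$.

\begin{theorem}\label{thm:prior}
Let the feedback functions be arbitrary.
\begin{enumerate}
\item[(i)] For all priors and all $\eps\ge q(n,m)$, some instance with identical utilities has no stable profile with $\eps$-cautious agents. This remains true if agents $2,\dots,n$ are cautious.
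\item[(ii)] For every $\eps<q(n,m)$, there are priors under which IRR is strategyproof with $\eps$-cautious agents.
\end{enumerate}
\end{theorem}

The priors of part (ii) put almost all their weight on the worlds in which the opponents share one ranking. The proof is in Appendix~\ref{app:prior}. Part (i) is immediate from the following statement, which we will use again.

\begin{proposition}\label{prop:gamble}
For all priors, all feedback functions and all $\eta\in(0,1/2]$, there is a level instance in which every profile has one of the following properties:
\begin{itemize}
\item some agent has a cautious manipulation;
\item agent $1$ has a bid that, given her information set, gains more than $1-\eta$ with probability at least $1-q$, and otherwise loses less than $\eta$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:rigid} and~\ref{lem:bid}, it suffices to find $g$ and $z$ such that $\mu_1(\text{tight}\mid I(g))\le q$. We choose them at random.

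Draw a world $c$ from $\mu_1$. Run RR against $c$, with agent $1$ taking a uniformly random available item in each round, and let $\rho$ be the pick order. For each $j<k$, draw $z_j$ uniformly among the $n-1$ items taken by the opponents in round $j$.

The probability of a pair $(c,\rho)$ is proportional to $\mu_1(c)\mathbf 1[c\in K_\rho]$. The law of $z$ given $(c,\rho)$ depends only on the $\sim$-class of $\rho$, and so does the set of worlds that are tight for $(\rho,z)$. Hence, given $z$ and given that $\rho\sim g$, the world $c$ follows $\mu_1$ conditioned on $I(g)$. It is therefore enough to show that $c$ is tight for $(\rho,z)$ with probability at most $q$.

Condition on $c$, on the first $j-1$ rounds and on $z_1,\dots,z_{j-1}$, where $j<k$. Let $R$ be the set of the $N_j+n$ available items. For $u\in R$, let $S(u)$ be the set distributed in round $j$ if agent $1$ takes $u$, and let $u_j$ be her actual pick. The world is tight if and only if $S(z_j)=S(u_j)$ for all $j<k$.

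Let $Q$ be the set of $n-1$ items that the opponents would take from $R$ if agent $1$ passed her turn. We have $Q\subseteq S(u)$ for every $u$, by the usual monotonicity of serial dictatorship. Indeed, by induction on the turns, the available set after she takes $u$ is contained in the available set after she passes. An opponent's choice from the larger set is either missing from the smaller one or is also her choice from it.

So $S(u)=Q\cup\{w(u)\}$ for some item $w(u)\notin Q$, and $w(u)=u$ when $u\notin Q$. If $u_j=u\notin Q$, then $z_j$ is uniform in $Q$, and $S(z_j)=S(u)$ means that $w(z_j)=u$. These probabilities add up to $1$ over all $u\notin Q$. Each $u\in Q$ contributes at most $1$. Thus
\[
\Pr[S(z_j)=S(u_j)]\le\frac{1+(n-1)}{|R|}=\frac{n}{N_j+n}.
\]
Multiplying over $j<k$ gives $q$.
\end{proof}

We now leave the family of $\eps$-cautious agents, and let the decision also depend on the sizes of gains and losses.

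\begin{definition}[monotone behaviour]
A \emph{gamble} is a finitely supported distribution on $\mathbb R$ other than the point mass at $0$. A \emph{monotone behaviour} is a set of gambles that contains, along with $X$, every gamble $Y$ such that $\Pr[Y\le t]\le\Pr[X\le t]$ for all $t$. An agent who follows it accepts a bid if and only if the distribution of her change in utility, given her information set, belongs to this set.
\end{definition}

Examples include $\eps$-caution, requiring a positive expected change, and doing so with losses weighted by any fixed positive factor. The cautious behaviour is the set of nonnegative gambles.

\begin{theorem}\label{thm:behaviour}
Suppose that all agents accept all cautious manipulations, and that agent $1$ follows a monotone behaviour containing a gamble $X$ with $\beta=\Pr[X<0]>0$. If $\lfloor m/n\rfloor!\ge1/\beta$, then for all priors and feedback functions some instance with identical utilities has no stable profile.

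Hence, for each $n\ge2$, the cautious behaviour is the only monotone behaviour that accepts all cautious manipulations and under which IRR converges for all $m$ and all instances.
\end{theorem}

\begin{proof}
Choose $\lambda,M>0$ such that all values of $X$ are at most $M$ and all its negative values are at most $-\lambda$. Apply Proposition~\ref{prop:gamble} with $\eta=\min\{1/2,\lambda/(2M)\}$, and multiply the utilities by $2M$. At a profile without cautious manipulations, agent $1$ is offered a gamble $Y$ that exceeds $M$ with probability at least $1-q\ge1-\beta$, and that always exceeds $-\lambda$. Then $\Pr[Y\le t]\le\Pr[X\le t]$ for all $t$, so she accepts it.

For the last assertion, any other such behaviour contains a gamble with $\beta>0$, and the first assertion applies for large $m$. Cautious agents never leave the truthful profile, by \cite{LSB26} or by Theorem~\ref{thm:uniform}(i).
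\end{proof}

The optimistic agents and the expected-utility maximizers of \cite{LSB26} move when some bid has a best-case utility, respectively an expected utility, above their current one. For them, the possibility of a cycle with two agents becomes a certainty at every nontrivial size.

\begin{corollary}
For all $m>n\ge2$, all priors and all feedback functions, some instance with identical utilities has no stable profile when each agent is optimistic or an expected-utility maximizer.
\end{corollary}

\begin{proof}
Both kinds of agent move when they have a cautious manipulation. Apply Proposition~\ref{prop:gamble} with $\eta<1-q$. The bid of agent $1$ has expected gain at least $(1-q)(1-\eta)-q\eta>0$.
\end{proof}

\section{Random Preferences}\label{sec:random}

The preceding results concern worst-case instances. For strategyproofness, a weaker bound holds on almost every ordinal profile. It therefore also applies when the uniform prior is the true distribution of the opponents' preferences.

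\begin{theorem}\label{thm:random}
Fix $n\ge2$, with uniform priors and arbitrary feedback functions. There is $\kappa>0$ such that, for all large $m$, every ranking of agent $1$ is induced by a utility function with the following property. For all but a fraction $e^{-\kappa m}$ of the opponents' true rankings, agent $1$ has a manipulation of risk at most $e^{-\kappa m}$ at the truthful profile.
\end{theorem}

The utility function is nearly dichotomous, and the manipulation moves to the front the good items that the agent has just missed. The proof is in Appendix~\ref{app:random}.

\section{Conclusion}

We determined how far the strategyproofness of IRR with cautious agents extends. Under uniform beliefs it holds for every risk tolerance below $p(n,m)$, and at $p(n,m)$ even the existence of a stable profile fails. The best priors move this point to $q(n,m)\le1/\lfloor m/n\rfloor!$, and neither constant depends on the feedback. A monotone behaviour that accepts all riskless gains and a single risky gamble fails to converge on some instance.

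A less conservative convergent behaviour must therefore depart from our assumptions. It could use memory, beliefs that depend on the agent's own preferences, or features of a bid other than the gamble it offers. We also leave open the threshold for other picking sequences, and whether stable profiles typically exist when preferences are random.

\appendix
\section{Appendix}

\subsection{Optimal priors}\label{app:prior}

Let $\nu$ be the distribution on worlds under which all opponents bid the same uniformly random ranking. We return to the notation of Lemma~\ref{lem:product}.

\begin{lemma}\label{lem:common}
For a world drawn from $\nu$ conditioned on $K_\rho$, the hypothesis of Lemma~\ref{lem:product} holds with $\theta_j=n/(N_j+n)$.
\end{lemma}

\begin{proof}
The common ranking is uniform among the $O$-admissible ones, where $O$ is the complement of $A$. Conditioning on the history amounts to conditioning on the longest prefix read. Suppose that there was no overrun before round $j<k$, and put $y=(j-1)n+2$. Items $y,\dots,jn$ are unread, and they precede all items of later levels.

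After the pick of agent $1$, exactly $n-1-d_j$ of these items are available. Only $y-1$ items are gone, so at least $d_j$ items smaller than $y$ are available. Fix a set $S$ of $d_j$ of them. If all of $S$ precedes the later levels, then $n-1$ available items do, and the round has no overrun.

Reveal more of the ranking, if necessary, until $y$ is the smallest unread item of $O$. No item at least $y$ is revealed in this way, so the revealed items of $S$ precede the later levels. Let $e\le d_j$ items of $S$ remain unread. By Lemma~\ref{lem:read}, they are inserted at uniform positions into an order of $\{y,\dots,m\}$, which consists of $y,\dots,jn$ followed by the $N_j$ items of later levels. They all land before the latter with probability
\[
\prod_{l=0}^{e-1}\frac{n+l}{N_j+n+l}\ \ge\ \theta_j^{d_j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}(ii)]
Let $r$ be a manipulation of agent $i$ at the truthful profile, and define $\Delta$ as in the proof of Theorem~\ref{thm:uniform}(i). That proof, with Lemma~\ref{lem:common} in place of Lemma~\ref{lem:round}, gives $\nu(L)\ge q\,\nu(\Delta)$.

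Next, $\Delta$ contains a bluff world, by an argument from \cite{LSB26}. Take $c\in W$, lying in a cell $K_\rho$ of the information set. Let $\tau$ be the first turn at which the execution under $(r,c)$ departs from $\rho$. It is a turn of $i$, and $\tau<m$. Against the bluff world of $\rho$, the bid $r$ departs from $\rho$ at the same turn. The next opponent then takes $\rho_\tau$, which belongs to the truthful bundle of $i$. So this world lies in $\Delta$, and $\nu(\Delta)\ge1/m!$.

Let each prior be the mixture of $\nu$, with weight $1-\delta$, and of the uniform distribution, with weight $\delta>0$. The risk of $r$ is then at least
\[
\frac{(1-\delta)\,q\,\nu(\Delta)}{(1-\delta)\nu(\Delta)+\delta}\ \ge\ \frac{(1-\delta)\,q}{1-\delta+\delta\,m!}.
\]
For small $\delta$ this exceeds $\eps$, for every instance and every manipulation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

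Put $\delta=1/(200n^5)$, $t=\lfloor\delta m\rfloor$ and $w=\lfloor2n^4\delta^2m\rfloor$. For large $m$, we have $w<t/4$. Let $g_1,\dots,g_m$ be the ranking of agent $1$, let $T=\{g_1,\dots,g_t\}$, and set $v_1(g_s)=\mathbf 1[s\le t]+2^{-s}$. If $A$ is her truthful bundle, let $r_A$ be the bid obtained by moving the items of $T\setminus A$ to the front. We show that, in almost every world, $r_A$ gives her more items of $T$, and hence more utility.

An item is \emph{early} for an opponent if it is in the first $nt$ positions of her bid. It is \emph{contested} if it is early for two opponents, or if it is in $T$ and early for one. In a uniform world, consider three counts:
\begin{itemize}
\item $X$ is the number of contested items;
\item $Y$ is the number of $s\in(t/2,t]$ such that $g_s$ has position at most $t/4$ in the bid of agent $2$;
\item $Z$ is the number of $s\le t$ such that $g_s$ has position in $[1,2w]\cup[s-w,s+2w]$ in the bid of some opponent.
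\end{itemize}
For large $m$, linearity of expectation gives
\begin{align*}
\E X&\le (n^2+n^4/2)\,\delta^2m\le n^4\delta^2m,\\
\E Y&=(1+o(1))\,\delta^2m/8,\\
\E Z&\le(n-1)\,t\,(5w+1)/m\le\delta^2m/20.
\end{align*}
Swapping two items in one bid changes each count by at most $2$. For such a function $F$, Azuma's inequality, applied by revealing the bids one position at a time, gives $\Pr[|F-\E F|\ge\lambda]\le2\exp(-\lambda^2/(8nm))$; see \cite{McD89}. So there is $\kappa>0$, depending only on $n$, such that for large $m$ all but a fraction $e^{-2\kappa m}$ of the worlds satisfy
\[
X\le w\qquad\text{and}\qquad Z<\delta^2m/10<Y .
\]
Fix such a world.

Both bids of agent $1$ rank $T$ first. In either execution, consider a turn of an opponent in round $a$ at which some item of $T$ is available. Agent $1$ has so far taken only items of $T$, so $a\le t$. Fewer than $nt$ items are gone, so the opponent's pick is early for her. Every item above it in her bid is one of her own $a-1$ picks or is contested. Hence her pick has position at most $a+w$. It also follows that the opponents get at most $w$ items of $T$, and in particular $|T\setminus A|\le w$.

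In the truthful execution, agent $1$ therefore takes an item $g_s\in T\cap A$ no earlier than round $s-w$. The first $a$ items of any bid are gone after round $a$. So such an item has position at least $s-w$ in the bid of every opponent. In particular, no item counted by $Y$ is in $A$, and $|T\setminus A|\ge Y$.

Now let agent $1$ bid $r_A$, and suppose that an opponent takes $g_s\in T$ in round $a$. If $g_s\notin A$, it is among the first $w$ items of $r_A$. Then $a\le w$, and its position in the opponent's bid is at most $2w$. If $g_s\in A$, it is among the first $s+w$ items of $r_A$. Then $a\le s+w$, and its position lies in $[s-w,s+2w]$. So agent $1$ misses at most $Z<Y$ items of $T$, and she strictly gains.

Finally, the information sets of the truthful agent $1$ partition the worlds, and $r_A$ is constant on each of them. By Markov's inequality, the information sets in which $r_A$ fails to gain with probability more than $e^{-\kappa m}$ cover at most a fraction $e^{-\kappa m}$ of the worlds. In every other information set $\cI$, the bid $r_A$ is a manipulation of risk
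\[
1-\frac{|W|}{|W\cup L|}\ \le\ 1-\frac{|W|}{|\cI|}\ \le\ e^{-\kappa m}.
\]
This proves the theorem. \qed

\end{document}
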